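\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pall}{\mathcal{P}_{\rm all}}
\newcommand{\Pbd}{\mathcal{P}_{\rm bd}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Locating a Fr\'echet Mean under Local Privacy}
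\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally private gradient methods give root-$n$ inference for a
manifold-valued minimiser once a basin containing it has been made public.
We determine what is lost when the basin must be found from the private
messages. The target is a Fr\'echet mean on a closed manifold, and the
criterion is excess Fr\'echet risk, which is $O(n^{-1/2})$ without privacy.
On a projective space of dimension $d$ whose cut locus has codimension
$q<d-2$, the minimax risk over bounded densities has exact order
$(n\eps^2)^{-(q+1)/(d+q)}$, even with unlimited interaction. We also find the
exact one-round rate, the exponent for rotation groups, and the worst
exponent among all closed manifolds of a given dimension. On axis and shape
spaces, inverse-polynomial accuracy requires a number of participants
exponential in $d$. Finally, we construct smooth distributions that admit
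private Wald inference with a bounded sandwich covariance inside a basin.
Without the basin, every honest confidence region for them fills most of the
manifold until the sample size passes a sharp threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

Studies of individuals often record orientations, axes and shapes. The
orientation of a joint is a rotation matrix, and an undirected axis is a
point of a real projective space. A planar configuration of $k$ landmarks,
with position, size and rotation removed, is a point of $\CP^{k-2}$
\citep{Kendall1984}. On such a closed manifold $M$, with geodesic distance
$\theta$, the usual summary of a distribution $P$ is its Fr\'echet mean, a
minimiser of
\[
 F_P(x)=\E_P\{\ell(x,Y)\},\qquad \ell(x,y)=\tfrac12\theta(x,y)^2 .
\]

\citet{Chang2026} show how to estimate a manifold-valued minimiser when each
of $n$ participants releases one noisy tangent gradient. They obtain a
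root-$n$ central limit theorem and a Wald region computed from the messages.
Their procedure starts from a public basin, a convex set that contains the
target and on which the gradient is strongly monotone about it. Their
Remark~1 treats this set as prior information, and their simulations centre
it at the truth. Without privacy the sample Fr\'echet mean needs no such
information to attain excess risk $O(n^{-1/2})$, uniformly in $P$. One may
therefore hope to remove the basin by a private pilot search and keep the
root-$n$ rate.

We show that this is impossible, and we find the rates that replace
root-$n$. Table~\ref{tab:rates} summarises them. The lower bounds allow
arbitrary messages, any number of rounds and repeated releases by the same
participant. The upper bounds use one private bit per participant.

\begin{table}[ht]
\centering
\caption{Order of the minimax excess risk under $\eps$-local privacy, with
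$N\asymp n\eps^2$. The shape row concerns bounded densities. The other rows
hold both for bounded densities and for all distributions.}
\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
Space & Unlimited interaction & One round\\
\midrule
Spheres, $\RP^2$ & $N^{-1/2}$ & $N^{-1/2}$\\
$\SO(3)=\RP^3$ & at least $N^{-1/2}\log N$ & $N^{-1/2}(\log N)^{3/2}$\\
$\RP^d$, $d\ge4$ & $N^{-2/(d+1)}$ & $(\log N/N)^{2/(d+1)}$\\
Shapes, $k\ge5$ landmarks & $N^{-3/(2k-2)}$ & $(\log N/N)^{3/(2k-2)}$\\
$\SO(m)$, $m\ge4$ & at least $N^{-1/(m-1)}$ & $(\log N/N)^{1/(m-1)}$\\
\bottomrule
\end{tabular}
\end{table}

The obstruction comes from the cut locus. A small ripple in the density
along the cut locus of a point $v$ creates a narrow well in $F_P$ at $v$.
The ripple is spread thinly over a large set, so a private message carries
almost no information about it unless the server already knows roughly
where $v$ is. The well itself can have a Hessian of order one. Inference is
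then regular inside the basin, while finding the basin is expensive.

The work draws on private inference for manifolds, minimax theory for local
privacy, and statistical-query lower bounds. Private Fr\'echet means have
mainly been studied with a trusted curator
\citep{Reimherr2021,Jiang2026}. Our information bound follows the
contraction arguments of \citet{Duchi2018} and \citet{DuchiRuan2024}, and
uses the product structure of interactive transcripts as in
\citet{DuchiRogers2019} and \citet{Liu2026}. The last paper determines
critical logarithmic factors for distribution estimation on the torus, where
interaction does not improve the rate.

The closest general result is that of \citet{Edmonds2020}, who characterise
\emph{non-interactive} release of linear queries by a factorisation norm and
derive hard instances by duality. The lower bounds of \citet{Smith2017} and
\citet{Dagan2020} for private convex optimisation also restrict interaction.
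Local protocols are closely related to statistical queries
\citep{Kasi2011}, where hidden directions and $L^1$ duality are established
tools \citep{DKS2017,DKPZ2021}. That reduction loses polynomial factors,
which would obscure the exponents sought here. The spectrum that we meet on
$\RP^d$ decays like that of the cosine transform, which governs the
approximation of zonoids \citep{BLM1989,Matousek1996}. We know of no earlier
result showing that local privacy changes the exponent for a Fr\'echet mean
on a fixed manifold.

Section~\ref{sec:method} defines the protocols and the estimators.
Section~\ref{sec:theory} gives the general bounds and the sharp rates.
Section~\ref{sec:apps} treats shapes, rotations and confidence regions, and
Section~\ref{sec:conclusion} lists what remains open. The proofs are in
Appendices~\ref{app:info}--\ref{app:basin}.

\section{Methodology}\label{sec:method}

\subsection{Geometric and statistical setup}

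Let $M$ be a closed connected Riemannian manifold of dimension $d$, with
normalised volume $\nu$ and Laplace--Beltrami operator $\Delta\le0$. Function
norms refer to $\nu$ or $\nu\otimes\nu$. We identify a kernel on $M\times M$
with its integral operator on $L^2(\nu)$, and write $\norm\cdot_\op$ and
$\norm\cdot_\tr$ for the operator and trace norms. Constants $c,C>0$ depend
only on $M$ unless called absolute.

The observations $Y_1,\ldots,Y_n$ are independent with law $P$. The class
$\Pall$ contains all laws on $M$, and $\Pbd$ contains those with
$\nu$-density at most $2$. The excess risk of an estimator $\widehat x$ is
$\E F_P(\widehat x)-\min F_P$. Distance to the mean cannot be controlled
uniformly near distributions with several means, even without privacy
\citep{Hundrieser2024}; we return to it in Section~\ref{sec:basin}. Since
$\ell$ is Lipschitz, Dudley's inequality \citep[Chapter~8]{Vershynin2018}
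bounds the excess risk of the sample Fr\'echet mean by $Cn^{-1/2}$. On real
and complex projective spaces of diameter $\pi$ it gives $C\sqrt{d/n}$ with
$C$ absolute.

\subsection{Interactive local privacy}

A protocol has finitely many steps. At each step the public history, which
includes any public randomness, selects a participant. That participant
posts a message drawn from a kernel depending on the history and on their
own observation. A participant may be selected repeatedly. We take the
kernels to be dominated. Grouping their densities by participant shows that
the transcript $\mathcal T$ has a density
\begin{equation}\label{eq:product}
 \prod_{i=1}^n f_i(\mathcal T\mid y_i)
\end{equation}
with respect to a measure that does not depend on the data. In a one-round
protocol, each participant sends one message, whose kernel depends on the
public randomness but not on other messages.

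\begin{definition}
A protocol is $\zeta$-private if the $\chi^2$-divergence between the laws of
$\mathcal T$ under any two data sets differing in one entry is at most
$\zeta$. Its effective sample size is $N=n\zeta$.
\end{definition}

Pure $\eps$-local privacy gives $\zeta=(e^\eps-1)^2$. The tangent Gaussian
mechanism of \citet{Chang2026}, with score bound $G$ and noise level
$\sigma$, gives $\zeta=\exp(4G^2/\sigma^2)-1$. The definition thus covers
their $(\eps,\delta)$-private protocol. It excludes the mechanism that
publishes a raw observation with probability $\delta$, which must be excluded
from any lower bound of our kind.

Let $R(\mathcal P)$ be the minimax excess risk over a class $\mathcal P$ for
$\zeta$-private protocols, and let $R_1(\mathcal P)$ be its one-round
version. The lower bounds hold for all $\zeta>0$. The upper bounds assume
$\zeta\le1$ and use purely private protocols with $e^\eps=1+\sqrt\zeta$.
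Hence the rates also hold under pure local privacy.

\subsection{One-bit release and successive halving}\label{sec:release}

A \emph{factorisation of size $\gamma$} of a kernel $h$ on $S\times M$ is a
representation $h(x,y)=\ip{a(x)}{b(y)}$ in a separable Hilbert space, with
$\norm{a(x)}\le\gamma$ and $\norm{b(y)}\le1$. Sizes add. Indeed, given
factorisations $(a_j,b_j)$ of sizes $\gamma_j$, put $\gamma=\sum\gamma_j$ and
\begin{equation}\label{eq:sum}
 a=\bigoplus_j(\gamma/\gamma_j)^{1/2}a_j,\qquad
 b=\bigoplus_j(\gamma_j/\gamma)^{1/2}b_j .
\end{equation}

We estimate $F^h(x)=\E_Ph(x,Y)$ by a Gaussian version of the hemisphere
mechanism of \citet{Duchi2018}; see also \citet{Edmonds2020} and
\citet{Liu2026}. Let $g_1,\ldots,g_n$ be independent public isonormal
Gaussian processes on the Hilbert space. Participant $i$ sends
$B_i\in\{-1,1\}$ with conditional mean
$\frac13\sqrt\zeta\,\norm{b(Y_i)}\operatorname{sgn}g_i\{b(Y_i)\}$. The server
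computes
\[
 \widehat F(x)=\frac{3\sqrt{\pi/2}}{n\sqrt\zeta}\sum_{i=1}^nB_i\,g_i\{a(x)\}.
\]

\begin{lemma}\label{lem:release}
This release is purely private with $e^\eps=1+\sqrt\zeta$. For finite
$S'\subset S$,
\[
 \E\max_{S'}|\widehat F-F^h|\le C\gamma\{\log(2|S'|)/N\}^{1/2}.
\]
If $S'$ lies in a ball of radius $r$ and
$\norm{a(x)-a(x')}\le C\gamma\{\theta(x,x')/r\}^{1/4}$ on $S'$, the bound
improves to $C\gamma N^{-1/2}$.
\end{lemma}

Our one-round estimators minimise $\widehat F$ over a $1/N$-net $\mathcal X$
of at most $CN^d$ points, for a suitable approximation $h$ of $\ell$.

The interactive estimator adapts median elimination \citep{EvenDar2006}.
Partition $\mathcal X$ into cells. At each stage, factorise $h$ only on the
surviving cells and apply the release to fresh participants. Score each cell
by the minimum of $\widehat F$ on it and keep the better half, rounded up.
When one cell remains, apply the release once more and return the minimiser
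in that cell. The method succeeds because the factorisation size decreases
as cells are removed, whichever cells survive.

\section{Theoretical results}\label{sec:theory}

\subsection{A characterisation on homogeneous spaces}

Suppose that the isometry group of $M$ acts transitively. Call a kernel
invariant if it is unchanged when one isometry is applied to both arguments.
Put $\bar\ell=\iint\ell\,d\nu\,d\nu$, $\ell_0=\ell-\bar\ell$, and
\[
 \cK(t)=\inf_h\bigl\{\norm{\ell_0-h}_1+t\norm h_\tr\bigr\},
\]
where $h$ ranges over continuous invariant kernels of finite rank.

\begin{theorem}\label{thm:dual}
On a homogeneous space,
\[
 \tfrac1{14}\cK(N^{-1/2})\le R(\Pbd)\le R_1(\Pbd)
 \le C\cK\bigl(\sqrt{\log N/N}\bigr).
\]
The first inequality holds for all $N>0$ and the last for $N\ge2$. If
$\cK(t)\ge ct^p$ for some $p<1$ and all small $t$, then
$R_1(\Pbd)\asymp\cK(\sqrt{\log N/N})$ for large $N$.
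\end{theorem}

The two terms of $\cK$ are the bias and the noise of the one-bit release.
Since $\cK(at)\le a\cK(t)$ for $a\ge1$, no amount of interaction improves on
that release by more than a factor of order $\sqrt{\log N}$.

\subsection{Sharp rates on spheres and projective spaces}

Let $M$ be a compact symmetric space of rank one, with $d\ge2$, scaled to
have diameter $\pi$. The cut locus of a point has codimension $q=d$ on a
sphere. It has codimension $q=1,2,4,8$ on a real, complex, quaternionic or
octonionic projective space, respectively.

\begin{theorem}\label{thm:rankone}
Let $\mathcal P=\Pbd$. If $q=1$ or $d<q+2$, one may also take
$\mathcal P=\Pall$. For all large $N$:
\begin{enumerate}[(a)]
\item if $d<q+2$, then $R(\mathcal P)\asymp R_1(\mathcal P)\asymp N^{-1/2}$;
\item if $d=q+2$, then $R(\mathcal P)\ge cN^{-1/2}\log N$ and
$R_1(\mathcal P)\asymp N^{-1/2}(\log N)^{3/2}$;
\item if $d>q+2$, then
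\[
 R(\mathcal P)\asymp N^{-(q+1)/(d+q)},\qquad
 R_1(\mathcal P)\asymp(\log N/N)^{(q+1)/(d+q)} .
\]
The first rate is attained in $O(\log N)$ rounds.
\end{enumerate}
\end{theorem}

A ripple of width $r$ creates a well of depth $r^{q+1}$, and detecting it
requires $N$ of order $r^{-(d+q)}$. Eliminating $r$ gives the exponent in
(c). Interaction removes the logarithm that comes from comparing all
candidate wells at once, and gains nothing further.

\subsection{General manifolds and growing dimension}

\begin{theorem}\label{thm:general}
On every closed manifold, for large $N$,
\[
 R_1(\Pall)\le C\begin{cases}
 N^{-1/2},&d\le2,\\
 N^{-1/2}(\log N)^{3/2},&d=3,\\
 (\log N/N)^{2/(d+1)},&d\ge4.
 \end{cases}
\]
\end{theorem}

No symmetry or regularity of the cut locus is assumed. By
Theorem~\ref{thm:rankone}, $\RP^d$ attains this bound for each $d\ge2$, and
interaction does not improve the exponent there. The worst exponent in
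dimension $d$ is therefore $\min\{1/2,2/(d+1)\}$.

The next result is not asymptotic.

\begin{theorem}\label{thm:dimension}
There is an absolute constant $c>0$ such that, whenever $d\ge2$ and
$N\le3^{d-1}$,
\[
 R(\Pbd)\ge cd^{-3/2}\ \text{ on }\RP^d,\qquad
 R(\Pbd)\ge cd^{-2}\ \text{ on }\CP^{d/2}\ (d\text{ even}).
\]
\end{theorem}

The sample Fr\'echet mean reaches these accuracies with $O(d^4)$ and
$O(d^5)$ observations. Local privacy thus turns a polynomial sample size
into an exponential one.

\section{Statistical applications}\label{sec:apps}

\subsection{Planar shapes}

Kendall's shape space for $k$ planar landmarks has $d=2k-4$ and $q=2$.
Theorems~\ref{thm:rankone} and~\ref{thm:dimension} give the following.

\begin{corollary}
Over $\Pbd$, the root-$N$ rate for mean shapes is attainable for triangles
and fails for quadrilaterals. For $k\ge5$ landmarks,
$R(\Pbd)\asymp N^{-3/(2k-2)}$. Moreover, $R(\Pbd)\ge ck^{-2}$ with $c$
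absolute whenever $N\le3^{2k-5}$.
\end{corollary}

\subsection{Mean rotations}

Give $\SO(m)$ the bi-invariant metric for which $\theta(x,y)^2$ is the sum of
the squared rotation angles of $x^{-1}y$. The case $\SO(3)=\RP^3$ is covered
by Theorem~\ref{thm:rankone}(b).

\begin{theorem}\label{thm:rotations}
On $\SO(m)$ with $m\ge4$, for $\mathcal P\in\{\Pbd,\Pall\}$ and large $N$,
\[
 cN^{-1/(m-1)}\le R(\mathcal P)\le R_1(\mathcal P)\asymp(\log N/N)^{1/(m-1)} .
\]
\end{theorem}

The exponent is governed by the matrix size $m$, although the dimension is
$m(m-1)/2$.

\subsection{Confidence regions without a public basin}\label{sec:basin}

In a \emph{tangent Gaussian protocol}, each participant is queried once, at
a point $x\in M$ chosen from the history. The reply is $-\Log_xY$ plus
Gaussian noise with covariance $\sigma^2I$. We set $\Log_xY=0$ on the cut
locus. This class contains the procedure of \citet{Chang2026} with any
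tuning, and any pilot search or restart scheme that uses the same messages.

\begin{theorem}\label{thm:basin}
Let $M=\RP^d$ with $d\ge3$. There are $c,C,\mu>0$, depending only on $d$,
such that for every small $r>0$ some family $\{P_v:v\in M\}$, with smooth
densities between $1/2$ and $3/2$, has the following properties.
\begin{enumerate}[(a)]
\item For all $x$, $F_{P_v}(x)-F_{P_v}(v)\ge c\min\{\theta(x,v),r\}^2$. The
Hessian at $v$ satisfies $\mu I\preceq H\preceq CI$, and
\[
 \ip{-\Log_xv}{\nabla F_{P_v}(x)}\ge\mu\,\theta(x,v)^2
 \quad\text{when }\theta(x,v)\le r .
\]
\item Suppose $N\le cr^{-(d+1)}$. Any confidence region that covers $v$ with
probability at least $0.95$ under every $P_v$ has expected $\nu$-volume at
least $0.9$ under some $P_v$. Any estimator has excess risk at least $cr^2$
under some $P_v$.
\item For tangent Gaussian protocols with $\sigma\ge1$, the conclusions of
(b) hold whenever $n/\sigma^2\le cr^{-(d+2)}$.
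\end{enumerate}
\end{theorem}

By (a), any closed ball of radius $r/2$ with $v$ in its interior is a valid
basin. The objective is smooth, the score is bounded by $\pi$, and its
covariance is continuous by dominated convergence. Assumptions~1--3 of
\citet{Chang2026} therefore hold. Given such a ball, their Theorems~2 and~4
apply, with sandwich covariance at most $C(1+\sigma^2)I$ uniformly in $r$.

By (b), the ball cannot be found privately with $N\le cr^{-(d+1)}$. This
threshold is sharp for $d\ge4$: by Theorem~\ref{thm:rankone}, part (a) and
Markov's inequality, $N\ge Cr^{-(d+1)}$ suffices with probability $0.95$.
Without privacy, $Cr^{-4}$ observations suffice in every dimension.

Part (c) shows that tangent gradients are themselves suboptimal for
localisation. For a mean rotation in three dimensions, at a fixed privacy
level with $\sigma\ge1$, their worst-case excess risk is at least
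$cn^{-2/5}$. The one-bit release attains $n^{-1/2}(\log n)^{3/2}$.

\section{Concluding remarks}\label{sec:conclusion}

A public basin supplies information that local privacy can make very
expensive. Its cost does not appear in a pointwise limit law, and our bounds
do not contradict such laws. They show that a root-$n$ guarantee cannot be
made uniform and global on the projective spaces and rotation groups above.

Three questions remain. For interactive protocols, a factor $\sqrt{\log N}$
separates our bounds when $d=q+2$, and a smaller power of $\log N$ does so on
$\SO(m)$, $m\ge4$. On shape spaces we have not determined the rate over
$\Pall$. Finally, our estimators search nets of size $N^{O(d)}$, and we make
no claim about efficient computation.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
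\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Information bounds and duality}\label{app:info}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
The likelihood ratio of a bit is at most
$(3+\sqrt\zeta)/(3-\sqrt\zeta)\le1+\sqrt\zeta$. The identity
$\norm b\,\E\{g(a)\operatorname{sgn}g(b)\}=\sqrt{2/\pi}\,\ip ab$ shows that
$\widehat F$ is unbiased. Since $|B_ig_i(a)|=|g_i(a)|$, the error at $x$ is
sub-Gaussian with scale $C\norm{a(x)}N^{-1/2}$. Its increments are
sub-Gaussian with scale $C\norm{a(x)-a(x')}N^{-1/2}$. The first bound is the
maximal inequality for sub-Gaussian variables. Under the H\"older condition,
$a(S')$ is covered by $(C/\xi)^{4d}$ balls of radius $\xi\gamma$ for
$0<\xi\le1$. Dudley's inequality gives the second bound.
\end{proof}

In the rest of this appendix $M$ is homogeneous. Let $u$ be an invariant
kernel with mean zero and $\norm u_\infty\le1/2$. By invariance, all its rows
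and columns have mean zero. Define
\begin{equation}\label{eq:family}
 P_v=\{1-u(v,\cdot)\}\nu,\qquad
 W(x,v)=\int\ell_0(x,y)u(v,y)\,d\nu(y).
\end{equation}
Then $F_{P_v}(x)=\bar\ell-W(x,v)$, and $W_0:=W(v,v)=\ip{\ell_0}{u}$ does not
depend on $v$. Write $\Prob_v$ and $\Prob_0$ for the transcript laws under
$P_v$ and $\nu$. Let $p_i$ be the posterior density of $Y_i$ given
$\mathcal T$ when the data have law $\nu$, and put
\[
 \mathcal I=\sum_{i=1}^n\E_0\norm{u\,p_i}_2^2 ,
\]
where $u\,p_i$ is the operator $u$ applied to $p_i$.

\begin{lemma}\label{lem:info}
For every $\zeta$-private protocol, $\mathcal I\le N\norm u_\op^2$. Moreover:
\begin{enumerate}[(a)]
\item $\int\mathrm{TV}(\Prob_v,\Prob_0)\,d\nu(v)\le\sqrt{\mathcal I/2}$, and
the excess risk averaged over $v$ is at least
$W_0-\sqrt{2\mathcal I}\,\norm W_\infty$.
\item Fix $\eta>0$. If the protocol has one round,
$\mathcal I\le\frac12\eta\log N$ and
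$\sup_x\norm{W(x,\cdot)}_2\le N^{-\eta}W_0$, then the average excess risk is
at least $W_0/4$ for large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bayes' rule, $\E_0\norm{p_i-1}_2^2$ is the $\nu$-average over $y$ of the
$\chi^2$-divergence of the transcript law given $Y_i=y$ from $\Prob_0$. By
joint convexity it is at most $\zeta$. Since $u\,p_i=u(p_i-1)$, the bound on
$\mathcal I$ follows.

By \eqref{eq:product}, $d\Prob_v/d\Prob_0=\prod_i(1-m_i)$ with
$m_i=(u\,p_i)(v)$. Here $|m_i|\le1/2$ and $\E_0m_i=0$. The inequality
$-\log(1-m)\le m+m^2$ gives
$\int\mathrm{KL}(\Prob_0\Vert\Prob_v)\,d\nu(v)\le\mathcal I$. Pinsker's and
Jensen's inequalities give the total variation bound. The excess of $x$ under
$P_v$ is at least $W_0-W(x,v)$, and $\int W(x,v)\,d\nu(v)=0$ for each $x$.
Replacing $\Prob_v$ by $\Prob_0$ in $\E_vW(\widehat x,v)$ changes it by at
most $2\norm W_\infty\mathrm{TV}(\Prob_v,\Prob_0)$. This proves (a).

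In one round the messages are independent given the public randomness.
Additivity of KL and the bound $\mathrm{KL}\le\chi^2$ give
$\int\mathrm{KL}(\Prob_v\Vert\Prob_0)\,d\nu(v)\le\mathcal I$. By Chebyshev's
inequality, the event $\{W(\widehat x,v)>W_0/2\}$ has probability at most
$4N^{-2\eta}$ under $\nu\otimes\Prob_0$. By Fano's inequality, its
probability under the joint law of $(v,\mathcal T)$ is at most
$(\mathcal I+\log2)/(2\eta\log N-\log4)\le1/2$. Off this event the excess is
at least $W_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $h=\sum_is_ie_i\otimes e_i'$ be the singular value decomposition of a
continuous invariant kernel of finite rank. The function $\sum_is_ie_i(x)^2$
is the diagonal of the invariant kernel $(hh^*)^{1/2}$. It is therefore
constant and equal to $\norm h_\tr$, and the same holds for $e_i'$. Hence $h$
has a factorisation of size $\norm h_\tr$, and
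$\norm h_\infty\le\norm h_\tr$. In particular,
\begin{equation}\label{eq:trivial}
 \cK(t)\ge t\norm{\ell_0}_1\qquad(t\le1).
\end{equation}

\emph{Upper bound.} All rows of $\ell_0-h$ have the same $L^1$ norm. Thus
$|F_P-\bar\ell-F^h|\le2\norm{\ell_0-h}_1$ for $P\in\Pbd$. By
Lemma~\ref{lem:release}, minimising $\widehat F$ over $\mathcal X$ has excess
risk at most
$4\norm{\ell_0-h}_1+C\norm h_\tr\sqrt{\log N/N}+C/N$. Optimise over $h$ and
absorb the last term by \eqref{eq:trivial}.

\emph{Duality.} For any bounded invariant $u$, define $W$ by
\eqref{eq:family} and split $\ell_0=(\ell_0-h)+h$. The first part contributes
at most $\norm u_\infty\norm{\ell_0-h}_1$ to $|W|$. The second contributes
the continuous invariant kernel $hu^*$, which is bounded by its trace norm.
Hence
\begin{equation}\label{eq:weak}
 \ip{\ell_0}{u}\le\norm W_\infty
 \le\max\{\norm u_\infty,\norm u_\op/t\}\,\cK(t).
\end{equation}
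Conversely, $f\mapsto\inf_h\{\norm{f-h}_1+t\norm h_\tr\}$ is a seminorm on
the invariant kernels in $L^1$. By the Hahn--Banach theorem, some linear
functional is dominated by it and equals $\cK(t)$ at $\ell_0$. Composing with
averaging over the isometry group represents this functional by an invariant
kernel $u_0$ with $\norm{u_0}_\infty\le1$. If $e,e'$ are finite sums of
Laplace eigenfunctions, the group average of $e\otimes e'$ has finite rank
and trace norm at most $\norm e_2\norm{e'}_2$. Therefore
$\norm{u_0}_\op\le t$.

\emph{Lower bounds.} Subtract the mean from $u_0$ and divide by four. The
resulting $u$ has $\norm u_\infty\le1/2$, $\norm u_\op\le t/4$ and
$W_0=\cK(t)/4$. By \eqref{eq:weak}, $\norm W_\infty\le\cK(t)/2$. For
$t=N^{-1/2}$ we have $\mathcal I\le1/16$, and Lemma~\ref{lem:info}(a) gives
risk at least $(1/4-\sqrt2/8)\cK(t)\ge\cK(t)/14$.

For the last assertion take $\eta=(1-p)/3$ and $t=(\eta\log N/N)^{1/2}$. For
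large $N$,
$\norm{W(x,\cdot)}_2\le t\norm{\ell_0}_2\le N^{-\eta}W_0$, so
Lemma~\ref{lem:info}(b) applies.
\end{proof}

\section{Lower bounds in rank one}\label{app:lower}

Put $\alpha=d/2-1$, $\beta=q/2-1$, $\omega=(d-q)/2$ and $\rho=\pi-\theta$.
Thus $\rho(x,y)$ is the distance from $y$ to the cut locus of $x$. We use the
following classical facts \citep{Gangolli1967}. Under $\nu$, the distance
$\theta(x,\cdot)$ has density proportional to
$\sin^{d-1}(\theta/2)\cos^{q-1}(\theta/2)$, so $\nu(\rho\le r)\le Cr^q$. The
eigenvalues of $-\Delta$ are $\lambda_k=k(k+\alpha+\beta+1)$, with
multiplicities $D_k\asymp(1+k)^{d-1}$. The zonal functions are the normalised
Jacobi polynomials
\[
 \varphi_k(\theta)=P_k^{(\alpha,\beta)}(\cos\theta)/P_k^{(\alpha,\beta)}(1),
 \qquad |\varphi_k|\le1,\qquad \norm{\varphi_k}_2^2=1/D_k .
\]
A kernel $f(\theta)$ acts on the $k$th eigenspace by the scalar
$\widehat f_k=\int f\varphi_k\,d\nu$, and $f=\sum_kD_k\widehat f_k\varphi_k$.

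We have $P_k^{(\alpha,\beta)}(1)\asymp k^\alpha$ and
$P_k^{(\alpha,\beta)}(-s)=(-1)^kP_k^{(\beta,\alpha)}(s)$.
\citet[Theorem~7.32.2]{Szego1975} gives
$|P_k^{(\alpha,\beta)}(\cos\theta)|\le Ck^\alpha(1+k\theta)^{-\alpha-1/2}$ on
$[0,\pi/2]$, and likewise with $\alpha,\beta$ exchanged. Hence, for $k\ge1$,
\begin{equation}\label{eq:zonal}
 (-1)^k\varphi_k(\pi)\asymp k^{-\omega},\qquad
 |\varphi_k(\theta)|\le C(1+k\theta)^{-\omega}\quad(0\le\theta\le\pi).
\end{equation}

\begin{lemma}\label{lem:coef}
For all $k\ge1$, $(-1)^k\widehat\ell_k\asymp k^{-(d+q)/2-1}$.
\end{lemma}

\begin{proof}
Regard $\ell$ as a function of $s=\cos\theta$. Then
$-\ell'(s)=\theta/\sin\theta=\int_0^\infty(\cosh t+s)^{-1}dt$, so
\[
 \frac{(-1)^k\ell^{(k)}(s)}{(k-1)!}
 =(1+s)^{-k}\int_0^\infty\Bigl(1+\frac{\cosh t-1}{1+s}\Bigr)^{-k}dt
 \asymp k^{-1/2}(1+s)^{1/2-k},
\]
uniformly in $k$ and $s$. For the upper estimate use $\cosh t-1\ge t^2/2$ and
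$(1+x)^k\ge1+kx$. For the lower estimate restrict to $t^2\le(1+s)/k$, where
$\cosh t-1\le t^2$ and the integrand is at least $1/e$.

Now apply Rodrigues' formula and integrate by parts $k$ times. The boundary
terms at $s=-1$ are $O\{(1+s)^{\beta+1}\}$, and those at $s=1$ also vanish.
This gives
\begin{align*}
 (-1)^k\int_{-1}^1\ell\,P_k^{(\alpha,\beta)}(1-s)^\alpha(1+s)^\beta ds
 &=\frac{(-1)^k}{2^kk!}\int_{-1}^1\ell^{(k)}(1-s)^{k+\alpha}(1+s)^{k+\beta}ds\\
 &\asymp k^{-3/2}\,\mathrm B(k+\alpha+1,\beta+\tfrac32)\asymp k^{-\beta-3},
\end{align*}
where $\mathrm B$ is the beta function. Divide by
$P_k^{(\alpha,\beta)}(1)\asymp k^\alpha$.
\end{proof}

The ripple is a filtered version of the uniform probability measure
$\varsigma_v$ on the cut locus of $v$. For $L\ge1$, define
\[
 u^L(v,\cdot)=L^{-q}(-\Delta/L^2)^d\,e^{\Delta/L^2}\varsigma_v .
\]

\begin{lemma}\label{lem:ripple}
The kernel $u^L$ is smooth and invariant, has mean zero, and satisfies
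\[
 \norm{u^L}_\infty\le C,\qquad
 |\widehat u^L_k|\le CL^{-(d+q)/2}\min(k/L,L/k).
\]
For $k\ge1$, the numbers $w_k=D_k\widehat\ell_k\widehat u^L_k$ are positive,
and
\begin{equation}\label{eq:weights}
 w_k\asymp L^{-q}k^{-2}(\lambda_k/L^2)^de^{-\lambda_k/L^2},\qquad
 \sum_kk^jw_k\asymp L^{j-q-1}\quad(0\le j\le3).
\end{equation}
\end{lemma}

\begin{proof}
On a closed manifold the heat kernel $\mathsf p_s$ satisfies, for each
integer $j\ge0$,
\begin{equation}\label{eq:heat}
 |\partial_s^j\mathsf p_s(y,y')|\le
 C_js^{-j-d/2}\exp\{-\theta(y,y')^2/(C_js)\},\qquad0<s\le1
\end{equation}
\citep{Grigoryan1995}. The cut locus is a submanifold of dimension $d-q$, so
$\varsigma_v$ gives mass at most $Cr^{d-q}$ to a ball of radius $r$. Taking
$j=d$ and $s=L^{-2}$, and summing over dyadic annuli, gives
$|u^L|\le CL^{-q}L^dL^{-(d-q)}=C$. The other claims follow from
\[
 \widehat u^L_k=L^{-q}(\lambda_k/L^2)^de^{-\lambda_k/L^2}\varphi_k(\pi),
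\]
together with \eqref{eq:zonal} and Lemma~\ref{lem:coef}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rankone}]
Part (a) follows from Theorem~\ref{thm:dual} and \eqref{eq:trivial}.

For (c), Lemma~\ref{lem:ripple} gives
$\ip{\ell_0}{u^L}=\sum_kw_k\asymp L^{-q-1}$. By \eqref{eq:weak} with
$t=L^{-(d+q)/2}$, we obtain $\cK(t)\ge ct^{2(q+1)/(d+q)}$. The exponent is
less than one, so Theorem~\ref{thm:dual} gives both bounds.

For (b), we have $(d+q)/2=q+1$. Let $t=2^{-J(q+1)}$ and
\[
 u=c_1\sum_{J/2\le j\le J}2^{(j-J)(q+1)}u^{2^j}.
\]
For a small constant $c_1$, summing geometric series gives
\[
 \norm u_\infty\le\tfrac12,\qquad
 |\widehat u_k|\le t\min(1,k2^{-J/2}),\qquad W_0\asymp Jt .
\]
Thus $\cK(t)\ge ct\log(1/t)$, which gives the bound on $R$. By
Lemma~\ref{lem:coef},
\[
 \norm{W(x,\cdot)}_2^2\le t^22^{-J}\sum_kD_k\widehat\ell_k^{\,2}k^2
 \le Ct^22^{-J}.
\]
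Take $\eta=1/(5q+5)$ and the least $J$ with $Nt^2\le\frac12\eta\log N$. Then
Lemma~\ref{lem:info}(b) gives $R_1\ge cN^{-1/2}(\log N)^{3/2}$.
\end{proof}

\section{Upper bounds in rank one}\label{app:upper}

If $d<q+2$, Lemma~\ref{lem:coef} shows that $\ell(\cdot,y)$ is bounded in the
Sobolev space $H^{d/2+1/4}(M)$, uniformly in $y$. This space embeds in the
H\"older space $C^{1/4}$. Take $b(y)$ proportional to $\ell(\cdot,y)$ and
$a(x)$ proportional to the representer of evaluation at $x$. The second bound
of Lemma~\ref{lem:release} then proves Theorem~\ref{thm:rankone}(a) over
$\Pall$. From now on, $d\ge q+2$, so $\omega\ge1$.

\subsection{Approximation of the loss}

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $(-\infty,1/2]$
and zero on $[1,\infty)$. Put $\psi(t)=\pi t\{\chi(2t)-\chi(t)\}$,
$\psi_j=\psi(2^j\rho)$ and $\ell^\circ=\ell+\pi\rho\chi(\rho)$. Define
\[
 h_J=\ell^\circ+\sum_{j=0}^J2^{-j}\psi_j=\ell+\pi\rho\,\chi(2^{J+1}\rho).
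\]
The function $\cos\theta$ is affine in $\varphi_1$, so it is smooth on
$M\times M$. Hence $\rho^2$ is smooth on $\{\rho<2\}$, with gradient
$O(\rho)$. Since $\ell^\circ=(\pi^2+\rho^2)/2$ on $\{\rho<1/2\}$, the kernel
$\ell^\circ$ is smooth. The kernel $\psi_j$ is a smooth function of
$4^j\rho^2$ supported in $\{\rho\le2^{-j}\}$, and its derivatives of order
$i$ are $O(2^{ij})$.

\begin{lemma}\label{lem:bias}
If $P\in\Pbd$, or if $q=1$ and $P$ is arbitrary, then $F_P\le F^{h_J}$ and
$\min F^{h_J}\le\min F_P+C2^{-J(q+1)}$.
\end{lemma}

\begin{proof}
We have $0\le h_J-\ell\le\pi2^{-J}1\{\rho\le2^{-J}\}$. It therefore suffices
to show that $P\{\rho(x_\star,Y)\le r\}\le Cr^q$ at a Fr\'echet mean
$x_\star$. This is immediate for bounded densities.

On $\RP^d$ we use a quantitative form of the observation of
\citet{LeBarden2014} that the cut locus of a mean carries no mass. Represent
points by unit vectors, so that $\rho(x,y)=2\arcsin|\ip xy|$. For $r\le1$,
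let $x'=\cos(r/2)x_\star+\sin(r/2)\xi$, where $\xi$ is a uniform unit vector
orthogonal to $x_\star$. The curvature is nonnegative, so Toponogov's theorem
gives $\E\ell(x',y)\le\ell(x_\star,y)+r^2/2$ for every $y$. If
$\rho(x_\star,y)\le1$, the symmetry of $\xi$ gives
\[
 \E\rho(x',y)\ge2\sin(r/2)\,\E|\ip\xi y|\ge c_1r
\]
for some $c_1\in(0,1]$. Also
$\pi^2/2-\pi\rho\le\ell\le\pi^2/2-\pi\rho/2$. Hence
$\E\ell(x',y)-\ell(x_\star,y)\le-\pi c_1r/4$ whenever
$\rho(x_\star,y)\le c_1r/4$. Minimality of $x_\star$ now gives
\[
 0\le r^2/2-(\pi c_1r/4)\,P\{\rho(x_\star,Y)\le c_1r/4\}.\qedhere
\]
\end{proof}

\subsection{Factorisation on the surviving cells}

Let $\cN_j$ be a maximal $2^{-j}$-separated set. Call its Voronoi cells
$j$-cells. Each has volume of order $2^{-jd}$ and lies within $2^{-j}$ of its
centre. The next proof uses the known bound of a factorisation norm by the
square root of a graph's degeneracy; see \citet{Balla2025}.

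\begin{lemma}\label{lem:hereditary}
Let $S$ be a nonempty union of at most $\kappa|\cN_J|$ of the $J$-cells. For
$j\le J$, put $\kappa_j=\min\{1,\kappa2^{(J-j)d}\}$. Then $\psi_j$ has a
factorisation on $S\times M$ of size
$\gamma_j=C2^{j\omega}\kappa_j^{1/(2d+4)}$, in which $a$ is
$C2^j\gamma_j$-Lipschitz on each $J$-cell.
\end{lemma}

\begin{proof}
Assign to each $J$-cell in $S$ a parent, a point of $\cN_j$ nearest to its
centre. The cell lies in the closed ball $\mathbb B_z$ of radius $2^{1-j}$
about its parent $z$. There are at most $C\kappa_j2^{jd}$ parents. Form a
bipartite graph by joining a parent $z$ to $z'\in\cN_j$ when
$\rho(z,z')\le4\cdot2^{-j}$. If $x$ has parent $z$, $y$ lies in the $j$-cell
of $z'$, and $\psi_j(x,y)\ne0$, then $zz'$ is an edge.

We first show that every subgraph is sparse. Let $T$ be the kernel
$1\{\rho\le6\cdot2^{-j}\}$. By \eqref{eq:zonal} and $\omega\ge1$, we have
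$|\widehat T_k|\le C2^{-jq}/(1+k)$. For $j\ge2$ this uses $\theta\ge1$ on the
support of $T$, and for $j\le1$ it uses the integrability of $1/\theta$.

Take sets $V,V'$ of vertices on the two sides, and let $A,A'$ be the unions
of their $j$-cells. Then $\nu(A)\le C\kappa_j$. The projection of $1_A$ onto
degrees $k<\Lambda$ has squared norm at most $C\Lambda^d\nu(A)^2$. With
$\Lambda=\kappa_j^{-1/(d+2)}$,
\[
 \norm{T1_A}_2^2\le C4^{-jq}\{\Lambda^d\nu(A)^2+\Lambda^{-2}\nu(A)\}
 \le C4^{-jq}\kappa_j^{2/(d+2)}\nu(A).
\]
The number of edges between $V$ and $V'$ is therefore at most
\[
 C4^{jd}\ip{1_{A'}}{T1_A}\le Q\sqrt{|V||V'|},\qquad
 Q=C2^{j(d-q)}\kappa_j^{1/(d+2)} .
\]
So every subgraph has a vertex of degree at most $Q$. Delete such vertices
one at a time, and let each own the edges deleted with it. Every edge then
has one owner, and no vertex owns more than $Q$ edges.

Let $\mathcal H_z$ be the Sobolev space $H^{d+1}$ on $\mathbb B_z$, in normal
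coordinates dilated by $2^j$. The representer $\delta_x\in\mathcal H_z$ of
evaluation at $x$ has norm at most $C$ and is $C2^j$-Lipschitz in $x$. By the
derivative bounds, the same holds for the restriction of $\psi_j(x,\cdot)$ to
any $\mathbb B_{z'}$, and symmetrically in the other argument.

Let $x$ have parent $z$, and let $y$ lie in the $j$-cell of $z'$. In the
direct sum of the spaces $\mathcal H_z$, put
\begin{align*}
 a'(x)&=\delta_x\in\mathcal H_z,&
 b'(y)&=\bigl(\psi_j(\cdot,y)|_{\mathbb B_w}\bigr)_{w:\ z'\text{ owns }wz'},\\
 a''(x)&=\bigl(\psi_j(x,\cdot)|_{\mathbb B_w}\bigr)_{w:\ z\text{ owns }zw},&
 b''(y)&=\delta_y\in\mathcal H_{z'} .
\end{align*}
Then $\psi_j(x,y)=\ip{a'(x)}{b'(y)}+\ip{a''(x)}{b''(y)}$. After rescaling,
each term has size at most $C\sqrt Q$. The Lipschitz bound holds because the
parent is constant on each $J$-cell.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rankone}(b),(c)]
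The smooth kernel $\ell^\circ$ has a Lipschitz factorisation of size $C$. By
\eqref{eq:sum} and Lemma~\ref{lem:hereditary}, $h_J$ has a factorisation on
$S\times M$ of size
\begin{equation}\label{eq:size}
 \gamma=C+C\sum_{j=0}^J2^{j(\omega-1)}\kappa_j^{1/(2d+4)},
\end{equation}
in which $a$ is $C2^J\gamma$-Lipschitz on each $J$-cell. The kernels $h_J$
are uniformly Lipschitz, so restricting the search to $\mathcal X$ costs
$C/N$.

For one round take $S=M$. Lemmas~\ref{lem:release} and~\ref{lem:bias} bound
the excess risk by
\[
 C2^{-J(q+1)}+C\sqrt{\log N/N}\sum_{j=0}^J2^{j(\omega-1)}+C/N .
\]
Choosing $2^J\asymp(N/\log N)^{1/(d+q)}$ gives both one-round rates.

Now let $d>q+2$, so that $\omega-1\ge1/2$. Take $2^J\asymp N^{1/(d+q)}$ and
$\eta=1/(4d)$. We have
$\kappa_j^{1/(2d+4)}\le\kappa^\eta2^{(J-j)/4}$ and $\kappa\ge c2^{-Jd}$. So
\eqref{eq:size} is at most $C\kappa^\eta2^{J(\omega-1)}$.

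Add $\cN_J$ to $\mathcal X$ and run successive halving on the $J$-cells. At
stage $i=0,\ldots,\lceil\log_2|\cN_J|\rceil$, use
$n_i=\lfloor(1-2^{-\eta})2^{-i\eta}n\rfloor$ participants. These numbers sum
to at most $n$. They are positive for large $N$, because
$2^{i\eta}\le C2^{J/4}=o(n)$. At stage $i$ we may take $\kappa\le2^{1-i}$.
Let $e(\mathsf c)$ be the maximum of $|\widehat F-F^{h_J}|$ over the net
points of a cell $\mathsf c$. Conditionally on the past,
Lemma~\ref{lem:release} gives
\[
 \E e(\mathsf c)\le s_i:=C2^{-i\eta/2}2^{J(\omega-1)}N^{-1/2}.
\]

Define the value of a cell as the minimum of $F^{h_J}$ over its net points,
and let $\mathsf c_*$ be the best cell entering stage $i$. If $\mathsf c_*$
is discarded, every retained cell $\mathsf c$ has value at most that of
$\mathsf c_*$ plus $e(\mathsf c_*)+e(\mathsf c)$. At least half the cells are
retained, so the least retained $e(\mathsf c)$ is at most twice the average
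over all cells entering the stage. The best surviving value therefore rises
by at most $3s_i$ in expectation. The final minimisation costs at most
$2s_i$. Summing over stages and applying Lemma~\ref{lem:bias} gives excess
risk at most
\[
 C2^{J(\omega-1)}N^{-1/2}+C2^{-J(q+1)}+C/N\le CN^{-(q+1)/(d+q)}.\qedhere
\]
\end{proof}

\section{General manifolds, growing dimension and rotations}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Laplacian comparison, $\Delta\ell(\cdot,y)\le C_0$ in the sense of
distributions, uniformly in $y$. Thus
$\ell_s(\cdot,y):=e^{s\Delta}\ell(\cdot,y)$ satisfies $\ell_s\le\ell+C_0s$.

Suppose $\ell_s$ has a factorisation of size $\gamma_s$. Minimise its private
estimate over $\mathcal X$ to obtain $\widetilde x$, and draw $\widehat x$
from $\mathsf p_s(\widetilde x,\cdot)$. Then
$\E F_P(\widehat x)=\E F^{\ell_s}(\widetilde x)$. For every $P$, the excess
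risk is therefore at most
\begin{equation}\label{eq:smooth}
 C_0s+C\gamma_s\sqrt{\log N/N}+C/N .
\end{equation}

It remains to bound $\gamma_s$. For fixed $y$, the function $\ell_s-\ell$ has
mean zero and is at most $C_0s$. Its $L^1$ norm is thus at most $2C_0s$. The
inequality $\ell_s(x,x)\le C_0s$ says that a heat-kernel step has mean square
length at most $2C_0s$. Since $\ell$ is Lipschitz,
$\norm{\ell_s-\ell}_\infty\le C\sqrt s$. Hence
$\norm{(\ell_s-\ell)(\cdot,y)}_2^2\le Cs^{3/2}$.

Let $\Pi_j$ project onto the eigenvalues of $-\Delta$ in $[4^j,4^{j+1})$ for
$j\ge1$, and onto those below $4$ for $j=0$. Taking $s=4^{-j}$ in the last
bound gives $\norm{\Pi_j\ell(\cdot,y)}_2\le C2^{-3j/2}$. By \eqref{eq:heat},
$\norm{\Pi_j\mathsf p_s(x,\cdot)}_2\le C2^{jd/2}e^{-s4^j}$ for $s\le1$. Since
$\ell_s(x,y)=\sum_j\ip{\Pi_j\mathsf p_s(x,\cdot)}{\Pi_j\ell(\cdot,y)}$,
\[
 \gamma_s\le C\sum_{j\ge0}2^{j(d-3)/2}e^{-s4^j}.
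\]
This is $O\{\log(1/s)\}$ for $d=3$ and $O(s^{-(d-3)/4})$ for $d\ge4$. Take
$s=(\log N/N)^{2/(d+1)}$ in \eqref{eq:smooth}.

For $d\le2$, the bound on $\Pi_j\ell$ shows that $\ell(\cdot,y)$ is uniformly
bounded in $H^{d/2+1/4}$. The argument at the start of
Appendix~\ref{app:upper} then applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Let $B$ be binomial with parameters $d-1$ and $1/2$. We use the identities
\[
 \cos(A\rho)\cos^{d-1}(\rho/2)=\E\cos\{(A+B-\tfrac{d-1}2)\rho\},\qquad
 \int_0^\pi\tfrac12(\pi-\rho)^2\cos(k\rho)\,d\rho=\frac\pi{k^2},
\]
where $A$ is real and $k\ge1$ is an integer.

On $\RP^d$, $\rho$ has density $Z^{-1}\cos^{d-1}(\rho/2)$, with
$Z\le\{2\pi/(d-1)\}^{1/2}$. Take $u=\cos\{(3d-1)\rho/2\}$. Its product with
the density is $Z^{-1}\E\cos\{(d+B)\rho\}$. Therefore
\[
 \ip\ell u=\pi Z^{-1}\E(d+B)^{-2}\ge cd^{-3/2}.
\]
On $\CP^{d/2}$, the density is $(d/2)\sin(\rho/2)\cos^{d-1}(\rho/2)$. Take
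$u=\sin(3d\rho/2)$. The product is
$(d/4)\E[\cos\{(d+B)\rho\}-\cos\{(d+B+1)\rho\}]$, so
\[
 \ip\ell u=\tfrac14\pi d\,\E\{(d+B)^{-2}-(d+B+1)^{-2}\}\ge\pi/(16d^2).
\]

Since $\varphi_k$ is a cosine polynomial of degree $k$ in $\rho$, in both
cases $\widehat u_k=0$ for $k<d$. For $k\ge d$, we have
$|\widehat u_k|\le\norm{\varphi_k}_2=D_k^{-1/2}$. In the real case
$D_k\ge\binom{2k+d-1}{d-1}\ge3^{d-1}$. In the complex case, with $m=d/2$,
\[
 D_k=\binom{k+m}m^2-\binom{k+m-1}m^2
 \ge\binom{k+m-1}{m-1}\binom{k+m}m\ge3^{d-1}.
\]
Thus $u$ has mean zero, $\norm u_\infty\le1$ and $\norm u_\op\le N^{-1/2}$.
By \eqref{eq:weak}, $\cK(N^{-1/2})\ge\ip\ell u$. Apply the first inequality
of Theorem~\ref{thm:dual}, whose constant is absolute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotations}]
Let $r=\lfloor m/2\rfloor$, and let $\vartheta_1,\ldots,\vartheta_r\in[0,\pi]$
be the rotation angles of $x^{-1}y$. The Fourier series of $\vartheta^2$
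gives
\[
 \ell=\text{constant}+\sum_{k\ge1}k^{-2}f_k,\qquad
 f_k=(-1)^k\sum_{i=1}^r2\cos(k\vartheta_i).
\]
Put $\tau_j=m/2-j$ for $1\le j\le r$. Let $\mathsf s=\sin$ for odd $m$ and
$\mathsf s=\cos$ for even $m$, and let
$\mathsf A=\det[\mathsf s(\tau_j\vartheta_i)]_{j,i}$. For
$l\in\tau_j+\mathbb Z$, obtain $\mathsf A_{j,l}$ from $\mathsf A$ by replacing
$\tau_j$ with $l$. Set
$\Theta_{j,l}=(-1)^{l-\tau_j}\mathsf A_{j,l}/\mathsf A$.

Multiplying $\mathsf A$ by $\sum_i2\cos(k\vartheta_i)$ is the same as
multiplying one row at a time entrywise by $2\cos(k\vartheta_i)$ and summing
over rows. Also
\[
 2\cos(k\vartheta)\,\mathsf s(\tau\vartheta)
 =\mathsf s\{(k+\tau)\vartheta\}+(-1)^m\mathsf s\{(k-\tau)\vartheta\},
 \qquad(-1)^{2\tau_j}=(-1)^m .
\]
Consequently,
\begin{equation}\label{eq:hooks}
 f_k=\sum_{j=1}^r(\Theta_{j,k+\tau_j}+\Theta_{j,k-\tau_j}).
\end{equation}

If $|l|\le\tau_1$, then $\Theta_{j,l}$ is constant. For $l>\tau_1$ we use the
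Weyl character and dimension formulas \citep[Lecture~24]{FultonHarris1991}.
They show that $\pm\Theta_{j,l}$ is a nontrivial irreducible character or,
when $m$ is even and $j=r$, the average of two. Distinct pairs $(j,l)$ give
distinct representations, with dimensions of order $l^{m-2}$ and Laplace
eigenvalues $l^2-\tau_j^2$. The kernel of an irreducible character of
dimension $D$ is $D^{-1}$ times an orthogonal projection. It has $L^2$ norm
one and a factorisation of size $D$, given by the matrix entries.

By \eqref{eq:hooks}, the coefficient of $\Theta_{j,l}$ in $\ell_0$ is
$(l-\tau_j)^{-2}+(l+\tau_j)^{-2}\asymp l^{-2}$. Hence
\[
 \gamma_s\le C+C\sum_{l>\tau_1}l^{m-4}e^{-csl^2}\le Cs^{-(m-3)/2}.
\]
Taking $s=(\log N/N)^{1/(m-1)}$ in \eqref{eq:smooth} proves the upper bound.

For an integer $L\ge m$, put $u=L^{-1}\sum_{L<k\le2L}f_k$. Then
$\norm u_\infty\le m$. In the expansion \eqref{eq:hooks} of $u$, each
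$\Theta_{j,l}$ occurs at most twice, and only with $l>\tau_1$ and
$l\asymp L$. So $\norm u_\op\le CL^{1-m}$. All coefficients in $u$ and
$\ell_0$ are nonnegative, and orthogonality gives
$\ip{\ell_0}u\ge cL^{-2}$. By \eqref{eq:weak}, $\cK(t)\ge ct^{2/(m-1)}$.
Theorem~\ref{thm:dual} gives both lower bounds.
\end{proof}

\section{Regular distributions with a hidden basin}\label{app:basin}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Here $q=1$. Let $L=c_0/r$, where $c_0$ is fixed below. Use
\eqref{eq:family} with $u=c_1u^L$, where $c_1$ makes
$\norm u_\infty\le1/2$. Then $F_{P_v}(x)=\bar\ell-W\{\theta(x,v)\}$, where
$W=c_1\sum_{k\ge1}w_k\varphi_k$. By \eqref{eq:weights},
$\norm W_\infty=W_0\asymp L^{-2}$.

(a) Each $\varphi_k$ is an even trigonometric polynomial of degree $k$,
bounded by one, with $\varphi_k''(0)=-\lambda_k/d$. Bernstein's inequality
gives $|\varphi_k'''|\le k^3$. By \eqref{eq:weights}, $-W''(0)\asymp1$ and
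$|W'''|\le CL$. For small $c_0$, we therefore have $-W''\ge\mu$ on $[0,r]$
for some constant $\mu>0$. Since $W'(0)=0$, it follows that
$-\theta W'(\theta)\ge\mu\theta^2$ there. This proves the monotonicity
inequality and the quadratic growth on $[0,r]$. The Hessian is $-W''(0)I$.

By \eqref{eq:zonal}, there is a constant $A$ such that
$|\varphi_k(\theta)|\le1/2$ whenever $k\ge AL$ and $\theta\ge r$. For such
$\theta$,
\[
 W_0-W(\theta)\ge\tfrac12c_1\sum_{k\ge AL}w_k\ge cL^{-2}.
\]

(b) Lemmas~\ref{lem:info} and~\ref{lem:ripple} give
$\mathcal I\le CNL^{-(d+1)}$. For small $c$, the average total variation
distance is at most $0.025$. A region $\mathcal C$ with the stated coverage
then satisfies
\[
 \E_0\nu(\mathcal C)=\int\Prob_0(v\in\mathcal C)\,d\nu(v)\ge0.925,\qquad
 \int\E_v\nu(\mathcal C)\,d\nu(v)\ge0.9 .
\]
Lemma~\ref{lem:info}(a) also gives average excess risk at least $0.95W_0$.

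(c) It suffices to prove that $\mathcal I\le Cn\sigma^{-2}L^{-(d+2)}$. Let
$Y\sim\nu$, and let $Y'$ be a heat-kernel step of duration $L^{-2}$ from $Y$,
both independent of the transcript. Lemma~\ref{lem:ripple} gives
$\widehat u_k^{\,2}\le CL^{-(d+1)}(1-e^{-\lambda_k/L^2})$. Hence, for every
$p\in L^2$,
\begin{equation}\label{eq:dirichlet}
 \norm{u\,p}_2^2\le CL^{-(d+1)}\ip p{(1-e^{\Delta/L^2})p}
 =\tfrac12CL^{-(d+1)}\,\E\{p(Y)-p(Y')\}^2 .
\end{equation}

Condition on the history before participant $i$ replies, and let $x$ be the
query. Write $g(y)=-\Log_xy$, and let $\phi_y$ be the Gaussian density with
mean $g(y)$ and covariance $\sigma^2I$. Under $\Prob_0$ the message $z$ has
density $\bar\phi=\int\phi_y\,d\nu(y)$. By \eqref{eq:product},
$p_i(y)=\phi_y(z)/\bar\phi(z)$. Convexity of $t\mapsto1/t$ gives
\begin{align*}
 \E_0\{p_i(y)-p_i(y')\}^2
 &\le\iint\frac{(\phi_y-\phi_{y'})^2}{\phi_{y''}}\,dz\,d\nu(y'')\\
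 &=\int\bigl(e^{|\xi|^2}+e^{|\xi'|^2}-2e^{\ip\xi{\xi'}}\bigr)d\nu(y'')
 \le C\sigma^{-2}|g(y)-g(y')|^2 .
\end{align*}
Here $\xi=\{g(y)-g(y'')\}/\sigma$ and $\xi'=\{g(y')-g(y'')\}/\sigma$, and
both have norm at most $2\pi$. The last step holds because the integrand is
smooth and vanishes to second order on $\xi=\xi'$.

On $\RP^d$, the map $g$ is uniformly Lipschitz along paths that avoid the cut
locus of $x$. A minimising geodesic from $Y$ to $Y'$ avoids it when
$\rho(x,Y)>\theta(Y,Y')$. By homogeneity, $\theta(Y,Y')$ is independent of
$Y$, and its mean square is $O(L^{-2})$. Since $\nu(\rho\le t)\le Ct$,
\[
 \E|g(Y)-g(Y')|^2\le CL^{-2}+C\Prob\{\rho(x,Y)\le\theta(Y,Y')\}\le C/L .
\]
Substituting into \eqref{eq:dirichlet} and summing over $i$ proves the bound
on $\mathcal I$.
\end{proof}

\end{document}
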